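# A Short Proof of the Sample Complexity of Graph Learning from Partially-Observed Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Woo, Ok, and Yi proposed an algorithm, `ITRES`, that learns a graph from independent cascades with missing infection times, and bounded the number of cascades it needs on locally tree-like graphs. We give a short, self-contained proof of their bound under the same assumptions. Once the live edges and the revealed nodes are fixed, only the seeds are random. A true parent is then identified by one well-placed seed, whereas a false parent receives support only if there is a second seed. Both probabilities are controlled by the size of one random set, so no estimate on the distribution of infection times is needed. The argument also covers the phase that uses recovered times, and it lowers the constant in the bound from about 52 to 5.

## 1 Introduction

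Diseases, computer viruses, and rumors travel along connections that are seldom visible. What can be recorded is the time at which each node is infected, and *graph learning* asks for the connections given such records from many cascades. When the records are complete, a greedy rule works on trees [Netrapalli and Sanghavi, 2012]: for each node, repeatedly select the candidate parent that explains the most infections not yet explained.

Records, however, usually have gaps. For this case, Woo et al. [2020] introduced Iterative Time Recovery and Edge Selection (`ITRES`), which alternates the greedy rule with a step that fills in missing times. Their main theorem (Theorem 4.1 there and here) gives a number of cascades sufficient for exact recovery. It shows that if each time is revealed only with probability $r$, the bound grows by just a factor $1/r$.

In this paper, we give a simpler proof of that theorem. The original proof fixes the infection time of a node and factors the probability of a useful cascade into four terms. It bounds these by a path count and a recursion over time, and it needs further estimates for competing true parents and for false parents. We replace these estimates with one object: the set of nodes from which an infection could cross a given edge and then be seen. A lone seed in this set certifies the edge. A false edge needs a seed in such a set and another seed in a disjoint set. One application of Markov's inequality then finishes the proof.

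The same argument accounts for the iteration. The original estimate for a false parent assumes that the child is observed, which is the situation in the first phase. To identify the final output, one must also check that the second phase, where the child may instead be recovered, leaves the true graph unchanged. Our single lemma treats both phases.

### 1.1 Related Work

The sample complexity of graph learning under full observation was studied by Netrapalli and Sanghavi [2012], Abrahao et al. [2013], Pouget-Abadie and Horel [2015], and Chen et al. [2021]. Under imperfect observation, Hoffmann and Caramanis [2019] gave guarantees for noisy infection times, while Lokhov [2016] and Wilinski and Lokhov [2021] developed message-passing methods for hidden nodes. These works analyze other algorithms or other observation models.

The closest work is Woo et al. [2020], whose proof is the only earlier one of this theorem that we know. We keep their deterministic comparison of greedy scores, which follows Netrapalli and Sanghavi [2012]. They also use a lone seed with a live path, in their inequality (26), to bound one of their four factors. We enlarge the seed-free region so that this event gives the entire lower bound. Their necessary sample complexity is a separate result, which we neither use nor reprove.

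Our other ingredients are standard. The live-edge description of cascades is from Kempe et al. [2003], our random set is a variant of the reverse reachable sets of Borgs et al. [2014], and the last step is Chernoff's exponential moment method.

## 2 Model and Goal

**Base and true graphs.** A known directed *base graph* $G=(V,E)$ on $n$ nodes contains an unknown *true graph* $G^+=(V,E^+)$. The sets of parents of $v$ in these graphs are $V_v$ and $V_v^+$. Parents in $V_v^+$ are *true*, and the others are *false*. Walks are directed walks in $G$ and may have length zero.

**Cascade model.** We use the live-edge form of the independent cascade model, with maximum diffusion time $T\ge1$. Each node is a *seed* with probability $\theta_0$ and each true edge is *live* with probability $\theta$, all independently. The infection time $t_v$ is the length of a shortest live walk from a seed to $v$ if this is at most $T$, and $t_v=\infty$ otherwise. A node with $1\le t_v\le T$ has at least one *infector*, that is, a node $u$ with $uv$ live and $t_u=t_v-1$.

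**Observation structure.** In each cascade, some nodes are *revealed*. A node is *observed* if it is revealed or is a seed, and *hidden* otherwise. The data are the times of the observed nodes in $C$ independent cascades. We use a superscript $k$ for the $k$-th cascade and drop it when only one cascade is involved.

**Goal.** We want an estimate $\hat G$ for which $Q(\hat G):=\mathbb P[\hat G=G^+]$ is at least $1-\delta$.

## 3 Algorithm

We recall `ITRES` from Woo et al. [2020, Section 3.2] in Section 3.1, and note two immediate properties in Section 3.2.

### 3.1 ITRES: Description

**Overview.** The algorithm starts from the empty graph $G_0=(V,\emptyset)$. Each *phase* takes the current graph $H$ and produces a new one by time recovery followed by edge selection. The algorithm stops when a phase returns its input.

**Time recovery step.** This step treats each cascade separately. Every node $u$ has a *feasible time set* $F_u$, which does not depend on $H$. If $u$ is observed, then $F_u=\{t_u\}\setminus\{\infty\}$. If $u$ is hidden, then $F_u$ consists of those $s\in\{1,\dots,T-1\}$ for which some $z\in V_u$ has $s-1\in F_z$.

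The following rule is applied for $t=T,\dots,1$. Suppose that a node $c$ has observed or recovered time $t$, and that exactly one parent $u$ of $c$ in $H$ has $t-1\in F_u$. Then $u$, if hidden, is *recovered* with time $t-1$, and we put $\hat{\boldsymbol t}_u=\{t-1\}$. All other nodes, including any that receive conflicting times, keep $\hat{\boldsymbol t}_u=F_u$.[^1]

**Edge selection step.** For $u\in V_v$, let $x_{uv}=1$ if $v$ has a finite observed or recovered time $t$ with $t-1\in\hat{\boldsymbol t}_u$, and let $x_{uv}=0$ otherwise. For each $v$, start from $\hat V_v=\emptyset$ and repeatedly add a parent $u\notin\hat V_v$ with the largest *score*

$$\sum_{k=1}^C x_{uv}^k\prod_{z\in\hat V_v}(1-x_{zv}^k),$$

until no positive score remains. In the new graph, the parents of $v$ are the nodes of $\hat V_v$.

[^1]: As in the text of Woo et al. [2020], a node counts as recovered only through this rule, and we read the singleton test in their pseudocode accordingly. A hidden node $v$ with $|F_v|=1$ need not be infected at all. If it counted as recovered, a cascade whose only seed is a false parent of $v$ would force a false edge into the output.

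### 3.2 Basic Properties

**P1.** *If $s\in F_u$, then there is a walk of length $s$ from a seed to $u$. If $t_u<T$, then $t_u\in F_u$.*

Both statements follow by induction on time, since seeds are observed.

**P2.** *If $H\in\{G_0,G^+\}$, then each recovered node is an infector of the node that triggered its recovery. Hence recovered times are correct, and $t_u\in\hat{\boldsymbol t}_u$ whenever $t_u<T$.*

For $H=G_0$, nothing is recovered. For $H=G^+$, use downward induction on $t$. If the time $t$ of $c$ is correct, then by P1 an infector of $c$ is a true parent with $t-1$ in its feasible set, so the rule can select no other node.

## 4 Analysis

The assumptions are those of Woo et al. [2020].

**A1.** Every node has $D$ parents in $G$ and $d$ parents in $G^+$. All true edges have the same infection probability $\theta>0$, and $\eta=d\theta$.

**A2.** In each cascade, every node is revealed with probability $r$, independently of everything else. Seeds are always known.

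### 4.1 Sample Complexity Analysis

**Theorem 4.1.** *Assume A1 and A2. Suppose that, for every $v\in V$, the nodes that reach $v$ within $T$ hops induce in $G$ a directed tree rooted at $v$. Suppose also that $d\ge2$ and $\theta_0<\frac{D}{64dn}$. Then, for every $\delta\in(0,1)$, the output of* `ITRES` *satisfies $Q(\hat G)\ge1-\delta$ provided that*

$$C>5\,\frac{d\log\frac{nD}{\delta}}{r\theta_0\,\alpha(\eta)},\qquad\text{where }\ \alpha(\eta)=\sum_{t=1}^T\eta^t. \tag{1}$$

This is the original statement with the absolute constant $K_1=5$. The original proof has $K_1=16/(1-\log2)$.

### 4.2 Proof of Theorem

We show that, with probability at least $1-\delta$, a phase returns $G^+$ on both of the inputs $H=G_0$ and $H=G^+$. The algorithm then passes through $G_0,G^+,G^+$ and stops. Since these two inputs are deterministic, for each of them the indicators from different cascades are independent and identically distributed.

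Fix such an $H$ and a node $v$. For a true parent $u$, let

$$y_{uv}=x_{uv}\prod_{z\in V_v^+\setminus\{u\}}(1-x_{zv}).$$

If $d=D$, introduce one dummy false parent $w$ with $x_{wv}\equiv0$. We claim that edge selection returns $V_v^+$ whenever

$$\sum_k y_{uv}^k>\sum_k x_{wv}^k\qquad\text{for all true parents $u$ and false parents $w$.} \tag{2}$$

While $\hat V_v\subsetneq V_v^+$, a missing true parent $u$ has score at least the left side, and a false parent $w$ has score at most the right side. Thus a true parent is added. Once $\hat V_v=V_v^+$, all scores vanish: by P2, $x_{wv}=1$ implies $x_{uv}=1$ for an infector $u$ of $v$. This proves the claim.

To establish (2), we use the following lemma, proved in Appendix A.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, for each $H\in\{G_0,G^+\}$ and $v\in V$ there is a number $\lambda\ge r\theta_0\alpha(\eta)/d$ such that, for all true parents $u$ and false parents $w$ of $v$,*

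$$\mathbb E[x_{wv}]\le\tfrac1{64}\lambda\qquad\text{and}\qquad\mathbb E[y_{uv}]\ge\tfrac{63}{64}\lambda .$$

For $x,y\in\{0,1\}$ we have $2^{x-y}\le1+x-y/2$. Hence $\mathbb E[2^{x_{wv}-y_{uv}}]\le1-\frac{61}{128}\lambda\le e^{-2\lambda/5}$. By Markov's inequality and (1),

$$\mathbb P\Big[\sum_k(x_{wv}^k-y_{uv}^k)\ge0\Big]\le e^{-2\lambda C/5}<\Big(\frac{\delta}{nD}\Big)^2 .$$

There are at most $2nD^2\le(nD)^2$ choices of $(H,v,u,w)$. So (2) holds for both inputs and all nodes with probability at least $1-\delta^2\ge1-\delta$. □

## 5 Conclusion

We proved the sufficient sample complexity of `ITRES` by comparing an event that needs one seed with an event that needs two. The comparison shows both that the first phase finds the true graph and that the second phase keeps it. The proof does not use $d\ge2$, and it applies unchanged when the nodes have different revelation probabilities, all at least $r$.

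## A Proof of Lemma

**Proof of Lemma 4.1.** By the tree assumption,

$$\text{for any nodes $a$ and $c$, at most one walk of length $\le T$ leads from $a$ to $c$.} \tag{3}$$

In particular, such a walk repeats no node. Let $B_z$ be the set of nodes with a walk of length less than $T$ to $z$. By (3), each $B_z$ has $b=1+D+\dots+D^{T-1}$ elements, and the sets belonging to the $D$ parents of a node are disjoint. Thus $Db\le n$, and

$$db\,\theta_0<\tfrac1{64}. \tag{4}$$

*The random set.* A *witness* for a true parent $u$ of $v$ is a live walk of length at most $T$ that uses the edge $uv$ and ends at a revealed node. If $H=G_0$, we also require it to end at $v$. Let $S_u\subseteq B_u$ be the set of starting nodes of witnesses for $u$.

For $1\le t\le T$, there are $d^{t-1}$ walks of length $t$ in $G^+$ ending with $uv$, and by (3) all their starting nodes are distinct. Such a starting node lies in $S_u$ exactly when its walk is live and some live walk of length at most $T-t$ (length zero if $H=G_0$) leads from $v$ to a revealed node. The latter event has a probability $\rho_t\ge r$ that does not depend on $u$. The two events involve disjoint sets of edges, because a walk of length at most $T$ repeats no node. Therefore

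$$\lambda:=\theta_0\,\mathbb E|S_u|=\theta_0\sum_{t=1}^Td^{t-1}\theta^t\rho_t\ \ge\ \frac{r\theta_0\alpha(\eta)}{d},$$

and $\lambda$ is the same for all true parents $u$.

Now condition on the live edges and the revealed nodes, and write $\mathbb P'$ for the conditional probability. The sets $S_u$ are fixed, and the seeds are still independent.

*A false parent needs two seeds.* Suppose that $x_{wv}=1$. By P1, there is a seed in $B_w$. Also, $v$ is observed or recovered, with $1\le t_v\le T$. Take a shortest live walk from a seed to $v$. If $v$ is recovered, extend it along the chain of nodes that triggered the recovery, up to an observed node. By P2, the resulting walk is live and its length is the infection time of its last node. That node is not a seed, so it is revealed, and the walk is a witness. Hence there is also a seed in $\bigcup_{u\in V_v^+}S_u$, which is disjoint from $B_w$. It follows that

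$$\mathbb P'[x_{wv}=1]\le b\theta_0\cdot\theta_0\sum_{u\in V_v^+}|S_u| .$$

Taking expectations and using (4) gives $\mathbb E[x_{wv}]\le db\theta_0\lambda\le\lambda/64$.

*A true parent needs one seed.* For each $a\in S_u$, fix a witness $p_0p_1\cdots p_\ell$ from $p_0=a$ to a revealed node $p_\ell=c$. Let $\mathcal E_a$ be the event that $a$ is the only seed in

$$N=\{c\}\cup\bigcup_{z\in V_c^+}B_z .$$

This set consists of $a$ and $db$ other nodes, so (4) gives $\mathbb P'[\mathcal E_a]\ge\theta_0(1-db\theta_0)\ge\frac{63}{64}\theta_0$.

Assume $\mathcal E_a$ and let $1\le j\le\ell$. Consider any walk of length at most $j$ from a seed to $p_j$ whose last edge, if it has one, is true. Extending it by $p_j\cdots p_\ell$ shows that its seed lies in $N$, and hence is $a$. By (3), the walk must be $p_0\cdots p_j$. Consequently $t_{p_j}=j$, and by P1, $p_{j-1}$ is the unique true parent of $p_j$ with $j-1$ in its feasible set.

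The node $c$ is observed. If $H=G_0$, then $v=c$. If $H=G^+$, the uniqueness just shown makes each of $p_{\ell-1},p_{\ell-2},\dots$ observed or recovered in turn. In both cases $v$ is observed or recovered, and the uniqueness at $p_j=v$ gives $y_{uv}=1$.

Finally, on $\mathcal E_a$ each $p_j$ has the single infector $p_{j-1}$, so tracing infectors back from $v$ leads to $a$. The events $\mathcal E_a$, $a\in S_u$, are therefore disjoint, and

$$\mathbb P'[y_{uv}=1]\ge\tfrac{63}{64}\,\theta_0|S_u| .$$

Taking expectations gives $\mathbb E[y_{uv}]\ge\frac{63}{64}\lambda$. □
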